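# How many FFTs does a stable discrete Legendre transform need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominant stage of Hale and Townsend's discrete Legendre transform applies a sum of diagonally scaled FFTs and a sparse correction. We determine, up to a constant factor, how many FFTs such a sum needs when each output uses only frequencies close to its own node. For entrywise accuracy $\varepsilon$, cancellation factor $\kappa$, and a correction with $RN$ nonzero entries plus a part of rank $R$, the number is
$$\Big(\frac{\log(1/\varepsilon)}{\log R}\Big)^{2}\frac{\log N}{\log(\kappa/\varepsilon)},$$
provided that $N$ is large, $\kappa/\varepsilon\le N^{O(1)}$ and $(\log N)^{3/2}\log(1/\varepsilon)\le R\le\min(\varepsilon^{-1/9},N^{1/60})$. If $\kappa\le1/\varepsilon$ and each FFT is charged $N\log N$ operations, the least cost at accuracy $(\log N)^{-C}$, for fixed $C\ge20$, therefore has order exactly $N(\log N)^2/\log\log N$. A construction with shorter FFTs shows that the cost bound depends on this charge.

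*Keywords:* discrete Legendre transform; fast Fourier transform; lower bounds; numerical stability; matrix rigidity.

## 1. Introduction

The discrete Legendre transform (DLT) maps coefficients $c_0,\dots,c_{N-1}$ to the values
$$f_k=\sum_{n=0}^{N-1}c_nP_n(\cos\theta_k),\qquad 0\le k\le N-1,\tag{1.1}$$
where $P_n$ is the Legendre polynomial of degree $n$ and the $\cos\theta_k$ are the zeros of $P_N$. Hale & Townsend (2016) compute it in $O(N(\log N)^2/\log\log N)$ operations. They first evaluate the same sums on a Chebyshev grid by the method of Hale & Townsend (2014). Moving from that grid to the Legendre nodes then costs only $O(N\log N)$ at a fixed tolerance.

The extra factor $\log N/\log\log N$ is introduced for stability. Stieltjes' asymptotic expansion approximates most of the matrix in (1.1) by a few diagonally scaled cosine and sine transforms. This is the basis of the algorithms of Orszag (1986) and Mori *et al.* (1999). Where $n\sin\theta_k$ is small, however, the terms of the expansion are very large, and subtracting them again destroys the accuracy. Hale and Townsend avoid that region with a staircase of about $\log N/\log\log N$ rectangles, each having its own FFTs. One may ask whether better diagonal scalings would make the staircase unnecessary.

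We show that, at sufficiently high accuracy, they would not. We allow arbitrary scalings, FFTs of any length followed by local interpolation, and an arbitrary sparse plus low-rank correction (Section 2.1). Let $\varepsilon$ be the entrywise accuracy, let $\kappa\ge1$ bound the sum of the moduli of the FFT contributions to an entry, and let the correction cost $O(RN)$ to apply. Under the parameter restrictions (2.4), Theorems 2.1 and 3.5 show that the least number of FFTs has order
$$\Delta=\Big(\frac{\log(1/\varepsilon)}{\log R}\Big)^{2}\frac{\log N}{\log(\kappa/\varepsilon)}.\tag{1.2}$$
This holds at both Chebyshev and Legendre nodes. Table 1 lists three cases.

| accuracy $\varepsilon$ | cancellation $\kappa$ | order of the least number of FFTs |
|---|---|---|
| $(\log N)^{-C}$ | $1\le\kappa\le1/\varepsilon$ | $\log N/\log\log N$ |
| $(\log N)^{-C}$ | $N^{c}$ | $1$ |
| $N^{-c}$ | $1\le\kappa\le N^{O(1)}$ | $(\log N/\log\log N)^2$ |

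*Table 1. Cases of (1.2), with fixed $C\ge20$ and $c>0$, and $R=\lceil(\log N)^{3/2}\log(1/\varepsilon)\rceil$.*

The staircase has been carried over to Hankel transforms by Townsend (2015) and to Jacobi polynomials by Slevinsky (2018). Bremer & Yang (2020) instead compute the scalings by low-rank approximation, and conjecture that $O(\log N/\log\log N)$ of them suffice. All of this work concerns upper bounds, and we know of no earlier lower bound on the number of terms. The bounds of Morgenstern (1973) and Ailon (2014), for computations with bounded coefficients or bounded condition number, have order $N\log N$ and so do not distinguish one FFT from many.

Our result concerns a class of algorithms. It does not cover the multipole method of Alpert & Rokhlin (1991), which together with the nonuniform FFT of Dutt & Rokhlin (1993) gives an $O(N\log N)$ DLT at a fixed tolerance. Nor does it cover the Toeplitz–Hankel method of Townsend *et al.* (2018).

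The lower bound is a form of matrix rigidity (Valiant, 1977) with a constraint on the size of entries (Lokam, 2001). We first show that any accurate sum must reproduce the amplitude in Stieltjes' expansion on most entries of certain blocks. We then extract from this amplitude a large, nearly triangular matrix, and bound its rank using its determinant.

Section 2 defines the class and proves the upper bound, Section 3 proves the lower bound, and Section 4 derives operation counts. Throughout, $\mathbf P$ is the matrix with entries $P_n(\cos\theta_k)$, $(y)_m$ is the rising factorial, $\|\cdot\|$ is the Euclidean or spectral norm, and
$$\ell=\log N,\qquad b=\log(1/\varepsilon),\qquad M=b/\log R.$$

## 2. Sums of scaled Fourier transforms

### 2.1 The class of algorithms

All that we require of the nodes is
$$k\pi/N\le\theta_k\le(k+1)\pi/N,\qquad0\le k\le N-1.\tag{2.1}$$
Chebyshev points of either kind satisfy this. So do the Legendre nodes, since for them $|\theta_k-(k+\frac12)\pi/N|\le0.83845/N$ (Hale & Townsend, 2016, Section 2.2).

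An *FFT sum with $r$ terms* is a decomposition
$$\mathbf P=\operatorname{Re}\sum_{s=1}^rB_sF_sD_s+S+L+E.\tag{2.2}$$
Here $D_s$ is a complex diagonal matrix, and $(F_s)_{jn}=e^{in\varphi_{sj}}$ for some finite list of real frequencies $\varphi_{sj}$. The complex matrix $B_s$ is *local*, meaning that $(B_s)_{kj}=0$ unless $|\varphi_{sj}-\theta_k|\le N^{-1/2}$. The matrices $S$, $L$ and $E$ are real. We say that the sum has *parameters* $(\varepsilon,\kappa,R)$ if

- $|E_{kn}|\le\varepsilon$ for all $k,n$;
- $S$ has at most $RN$ nonzero entries and $\operatorname{rank}L\le R$;
- for all $k,n$,
$$\sum_{s=1}^r\sum_j|(B_s)_{kj}|\,|(D_s)_{nn}|\le\kappa.\tag{2.3}$$

Each of the following is a single term: a diagonally scaled DCT or DST on a Chebyshev grid, a term of Hale and Townsend's Taylor-based nonuniform cosine transform, and an oversampled nonuniform FFT with any local window. The first stage of their DLT is an FFT sum.

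The first condition says that dropping $E$ changes each $f_k$ by at most $\varepsilon\sum_n|c_n|$, which is their measure of error. The third measures stability. Relative perturbations of size $u$ in the entries of the $B_s$ can change the $(k,n)$ entry of the sum by $u$ times the left side of (2.3). Thus $\kappa\le1/\varepsilon$ corresponds to working with up to twice as many digits as are wanted in the answer.

For the rest of Sections 2 and 3 we fix $a\ge1$ and assume that $0<\varepsilon\le\frac12$, that $R$ is an integer, and that
$$1\le\kappa\le\varepsilon N^a,\qquad \ell^{3/2}b\le R\le\min(\varepsilon^{-1/9},N^{1/60}).\tag{2.4}$$
We also take $N$ sufficiently large in terms of $a$. Implied constants depend only on $a$. It follows from (2.4) that $R\to\infty$ as $N\to\infty$, and that
$$M\ge9,\qquad b\le a\ell,\qquad \ell b=o(R),\qquad b^2=o(R),\qquad M^2/a\le\Delta\le\ell b.\tag{2.5}$$

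**Remark.** Some upper limit on $R$ in terms of $\varepsilon$ is necessary. Bernstein's inequality $|P_n(\cos\theta)|\le(n\sin\theta)^{-1/2}$ shows that only $O(\varepsilon^{-2}N\log N)$ entries of $\mathbf P$ exceed $\varepsilon$ in modulus. If $S$ may contain them all, no FFT is needed. This is why $\varepsilon$ tends to zero with $N$ in our lower bounds.

### 2.2 Stieltjes' expansion

For $n\ge1$ and $0<\theta<\pi$, put
$$x(\theta)=\frac{e^{i(\theta-\pi/2)}}{2\sin\theta}=\frac{1-i\cot\theta}{2},\qquad C_n=\frac2{\sqrt\pi}\frac{\Gamma(n+1)}{\Gamma(n+\frac32)},\qquad g_m=\frac{(\frac12)_m^2}{m!},$$
and, with the principal branch of the power,
$$t_m(\theta,n)=g_m\,x(\theta)^{m+1/2}\,\frac{C_n}{(n+\frac32)_m}.\tag{2.6}$$
Stieltjes' theorem (Szegő, 1975, Thm 8.21.5) states that for $q\ge1$,
$$\Big|P_n(\cos\theta)-\operatorname{Re}\Big(e^{in\theta}\sum_{m=0}^{q-1}t_m(\theta,n)\Big)\Big|\le2|t_q(\theta,n)|.\tag{2.7}$$
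We have $4^{-m}\le g_m\le m!$. Log-convexity of $\Gamma$ gives $(n+1)^{-1/2}\le\frac{\sqrt\pi}2C_n\le n^{-1/2}$. Hence
$$|t_m(\theta,n)|\le2\,m!\,z^{-m-1/2},\qquad z=2n\sin\theta.\tag{2.8}$$

Each $t_m$ is a function of $\theta$ times a function of $n$. The restriction of $e^{in\theta_k}t_m(\theta_k,n)$ to a rectangle of indices is therefore one term of an FFT sum.

### 2.3 A staircase with prescribed cancellation

The upper bound uses the partition of Hale & Townsend (2014), with its steps widened as far as $\kappa$ permits.

**Theorem 2.1.** *Under (2.1) and (2.4), for large $N$, there is an FFT sum with parameters $(\varepsilon,\kappa,R)$ and $O(\Delta)$ terms.*

*Proof.* Let
$$\rho=R^{1/10},\qquad q=\lceil10M\rceil,\qquad Q=\rho\kappa^{1/q},\qquad z_0=q\rho^2.$$
For $0\le j\le\ell/\log Q$, use the first $q$ terms of the expansion on the rectangle
$$Q^j\le n<Q^{j+1},\qquad 2\sin\theta_k\ge z_0Q^{-j-1}.$$
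Since $q\log Q\ge\log(\kappa/\varepsilon)$, the number of terms is at most $q+q^2\ell/\log(\kappa/\varepsilon)$. This is $O(\Delta)$ by (2.5).

The rectangles are disjoint, and on each of them $z\ge z_0/Q=q\rho\kappa^{-1/q}$. By (2.8), the left side of (2.3) is at most
$$2\kappa\sum_{m<q}m!\,(q\rho)^{-m-1/2}\le2\kappa\rho^{-1/2}\sum_{m\ge0}\rho^{-m}\le\kappa.$$

Every entry with $z\ge z_0$ lies in a rectangle. By (2.7) and (2.8), its error is at most $4\rho^{-2q-1}\le\varepsilon$. Let $S$ correct the entries with $z<z_0$ exactly, and take $L=0$. By (2.1), column $n\ge1$ has at most $Nz_0/(2n)+2$ such entries. Including column $0$, there are at most $z_0N\ell$ in all. Finally,
$$R^{4/5}\ge\ell^{6/5}b^{4/5}\ge a^{-1/5}\ell b\ge q\ell$$
for large $N$, so that $z_0\ell\le R$. $\square$

When $\kappa=1$, the error is at most $4\rho^{-q-1/2}\le\varepsilon$ on the whole of every rectangle. We may then take $S$ to be the uncovered part of $\mathbf P$. This is an initial segment of each row and can be applied by the three-term recurrence.

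## 3. A lower bound on the number of transforms

Fix an FFT sum with parameters $(\varepsilon,\kappa,R)$ and $r$ terms. Its scalings need not be smooth, and the entries of $S$ may lie anywhere.

### 3.1 Reduction to a single amplitude

On columns of low degree, all the transforms oscillate in the same way.

**Lemma 3.1.** *On the columns $n\le N^{1/4}$ there is a complex matrix $A$, with $\operatorname{rank}A\le\lceil4a\rceil r$ and $|A_{kn}|\le2\kappa$, such that*
$$\big|\mathbf P_{kn}-\operatorname{Re}(A_{kn}e^{in\theta_k})-L_{kn}\big|\le2\varepsilon\qquad\text{whenever }S_{kn}=0.$$

*Proof.* Set
$$A_{kn}=\sum_{s=1}^r\sum_{m<\lceil4a\rceil}\Big(\sum_j(B_s)_{kj}\frac{(i(\varphi_{sj}-\theta_k))^m}{m!}\Big)\,n^m(D_s)_{nn}.$$
Each pair $(s,m)$ contributes a matrix of rank at most one. By locality, $|n(\varphi_{sj}-\theta_k)|\le N^{-1/4}$ whenever $(B_s)_{kj}\ne0$. Taylor's theorem and (2.3) show that $A_{kn}e^{in\theta_k}$ differs from $\sum_s(B_sF_sD_s)_{kn}$ by at most $\kappa N^{-a}\le\varepsilon$. Both inequalities follow. $\square$

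### 3.2 Recovering the amplitude from its real part

Lemma 3.1 gives only one real condition on each complex number $A_{kn}$. We show that low rank nevertheless determines most of these numbers approximately.

We use a regularized form of the reweighting lemma of Cohen *et al.* (2015, Lemma 1), and include a short proof.

**Lemma 3.2.** *Let $v_n\in\mathbb R^d$ for $n$ in a finite set $J$, and let $\tau,\lambda>0$. There are weights $w_n\in(0,1]$, at most $d/\tau$ of which differ from $1$, such that*
$$w_nv_n^TG^{-1}v_n\le\tau\quad(n\in J),\qquad\text{where } G=\lambda \mathrm{Id}+\sum_{n\in J}w_nv_nv_n^T.$$

*Proof.* Maximize $(\prod_nw_n^\tau)/\det G$ over $[0,1]^J$. At a maximizer all the weights are positive. The derivative of the logarithm of this function with respect to $\log w_n$ is $\tau-w_nv_n^TG^{-1}v_n$. It must be nonnegative, and it must vanish if $w_n<1$. The count follows from $\sum_nw_nv_n^TG^{-1}v_n=d-\lambda\operatorname{tr}G^{-1}\le d$. $\square$

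We also use the large sieve inequality (Montgomery & Vaughan, 1973): if real numbers $y_k$ are $\eta$-separated modulo $1$, then for all complex $\zeta_n$,
$$\sum_k\Big|\sum_{n=0}^{N-1}\zeta_ne^{2\pi iny_k}\Big|^2\le(N+\eta^{-1})\sum_n|\zeta_n|^2.$$
By (2.1), nodes whose indices have the same parity are $\pi/N$-separated. Treating the two parities separately gives
$$\sum_{k:\,\theta_k\le1}\Big|\sum_{n=0}^{N-1}\zeta_ne^{ijn\theta_k}\Big|^2\le6N\sum_n|\zeta_n|^2,\qquad j=1,2.\tag{3.1}$$

**Lemma 3.3.** *Let $I$ be a set of rows with $\theta_k\le1$, and $J$ a nonempty set of columns. Let $X$ be a complex matrix and $L$ a real matrix on $I\times J$, such that the rows of $\operatorname{Re}X$, $\operatorname{Im}X$ and $L$ together span a space of dimension at most $d$, where $d\ge1$. Suppose that $\delta>0$ and that*
$$|\operatorname{Re}(X_{kn}e^{in\theta_k})+L_{kn}|\le\delta\tag{3.2}$$
*for all but $\sigma$ pairs $(k,n)$. Then, for each $\gamma>0$, the number of pairs with $|X_{kn}|>6\delta\sqrt{d/\gamma}$ is at most*
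$$\gamma|I||J|+200\,d(dN+\sigma)/\gamma.$$

*Proof.* Write $X_{kn}=u_k^Tv_n$ and $L_{kn}=\tilde u_k^Tv_n$, with $u_k\in\mathbb C^d$ and $\tilde u_k,v_n\in\mathbb R^d$. Choose $\lambda>0$ so that $\lambda(\|u_k\|^2+\|\tilde u_k\|^2)\le\delta^2$ for all $k$. Apply Lemma 3.2 with $\tau=d/(\gamma|J|)$, and put
$$y_n=w_n^{1/2}G^{-1/2}v_n,\qquad W(\theta)=\sum_{n\in J}y_ny_n^Te^{in\theta}.$$
Then $\|y_n\|^2\le\tau$, $\sum_n\|y_n\|^2\le d$ and $W(0)=\mathrm{Id}-\lambda G^{-1}$. Applying (3.1) to each entry of $W$ gives, in the Frobenius norm,
$$\sum_{k\in I}\big(\|W(\theta_k)\|_F^2+\|W(2\theta_k)\|_F^2\big)\le12N\sum_n\|y_n\|^4\le12N\tau d.$$

Call row $k$ *good* if $\|W(\theta_k)\|\le\frac14$, $\|W(2\theta_k)\|\le\frac14$, and (3.2) fails for at most $1/(32\tau)$ entries of the row. At most $\tau(192dN+32\sigma)$ rows are not good.

Fix a good row. Put $\alpha=G^{1/2}u_k$, $\beta=G^{1/2}\tilde u_k$ and $V=\|\alpha\|^2+\|\beta\|^2$, so that $w_n^{1/2}X_{kn}=\alpha^Ty_n$ and $w_n^{1/2}L_{kn}=\beta^Ty_n$. Expanding the square gives
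$$\begin{aligned}
\sum_nw_n\big(\operatorname{Re}(X_{kn}e^{in\theta_k})+L_{kn}\big)^2
&=\tfrac12\big(\|\alpha\|^2-\lambda\|u_k\|^2\big)+\|\beta\|^2-\lambda\|\tilde u_k\|^2\\
&\quad+\tfrac12\operatorname{Re}\alpha^TW(2\theta_k)\alpha+2\operatorname{Re}\alpha^TW(\theta_k)\beta\\
&\ge\tfrac38\|\alpha\|^2+\|\beta\|^2-\tfrac12\|\alpha\|\|\beta\|-\delta^2\\
&\ge\tfrac18V-\delta^2.
\end{aligned}$$

Every summand on the left is at most $2\tau V$, and those satisfying (3.2) are at most $\delta^2$. The left side is therefore at most $V/16+\delta^2|J|$. It follows that $V\le32\delta^2|J|$. In each column with $w_n=1$ we conclude that
$$|X_{kn}|^2\le\tau V\le32\delta^2d/\gamma.$$

At most $\gamma|J|$ columns have $w_n\ne1$. The rows that are not good contain at most $(d/\gamma)(192dN+32\sigma)$ entries. $\square$

### 3.3 Isolating the terms of the expansion

The next lemma separates the terms (2.6) using only $q$ rows and $q$ columns. Write
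$$\psi_m(n;Y)=\frac{Y^{m+1/2}C_n}{(n+\frac32)_m}.$$

**Lemma 3.4.** *Let $q\ge1$ and $Y\ge2q$ be integers.*

*(i) Given $q$ angles $\theta_k\in[1/Y,2/Y)$ separated by at least $1/(2qY)$, there are numbers $\mu_{mk}$ such that, for $0\le m,m'<q$,*
$$\sum_k\mu_{mk}\,(x(\theta_k)/Y)^{m'+1/2}=\delta_{mm'},\qquad\sum_k|\mu_{mk}|\le(32q)^q.$$

*(ii) Given $q$ integers $n\in[Y,2Y)$ separated by at least $Y/(2q)$, there are numbers $\nu_{mn}$ such that, for $0\le m,m'<q$,*
$$\sum_n\nu_{mn}\,\psi_{m'}(n;Y)=\delta_{mm'},\qquad\sum_n|\nu_{mn}|\le(32q)^q.$$

*Proof.* (i) The points $\xi_k=x(\theta_k)/Y$ satisfy $\frac14\le|\xi_k|\le1$. They are $1/(16q)$-separated, because $x=(1-i\cot\theta)/2$ and $|\cot'\theta|\ge Y^2/4$ on the interval. Let $\mu_{mk}$ be $\xi_k^{-1/2}$ times the coefficient of $\xi^m$ in the Lagrange polynomial for $\xi_k$. The identity holds because interpolation reproduces $\xi^{m'}$. Each coefficient has modulus at most $2^{q-1}(16q)^{q-1}$, so $\sum_k|\mu_{mk}|\le2q(32q)^{q-1}$.

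(ii) We have $\psi_m(n;Y)=\psi_{q-1}(n;Y)\,\pi_m(n/Y)$, where
$$\pi_m(y)=\prod_{j=m}^{q-2}\Big(y+\frac{j+3/2}{Y}\Big),\qquad-1\le m\le q-1.$$
The polynomials $\pi_{q-1},\dots,\pi_0$ form a Newton basis, and the zeros of every $\pi_m$ lie in $|y|\le\frac12$.

Let $\Lambda_n$ be the Lagrange polynomial for the point $n/Y$, and write $\Lambda_n=\sum_{m=0}^{q-1}\lambda_{mn}\pi_m$. The contour formula for divided differences gives
$$|\lambda_{mn}|=\Big|\frac1{2\pi i}\oint_{|y|=2}\frac{\Lambda_n(y)}{\pi_{m-1}(y)}\,dy\Big|\le2(8q)^{q-1}.$$
Set $\nu_{mn}=\lambda_{mn}/\psi_{q-1}(n;Y)$. The identity holds because interpolation reproduces $\pi_{m'}$. Since $\psi_{q-1}(n;Y)\ge\frac12\,3^{1-q}$, we get $\sum_n|\nu_{mn}|\le4q(24q)^{q-1}$. $\square$

### 3.4 A nearly triangular matrix

We now apply these lemmas at many scales at once. The last step is related to the rigidity of triangular matrices (Pudlák & Vavřín, 1991) and to the determinant arguments of Morgenstern (1973) and Pudlák (2000).

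**Theorem 3.5.** *Under (2.1) and (2.4), for large $N$, every FFT sum with parameters $(\varepsilon,\kappa,R)$ has*
$$r\ge\frac{\Delta}{175000\,\lceil4a\rceil}.$$

*Proof.* We may assume that $r\le\Delta$, so that $r=o(R)$ by (2.5). Put
$$Z=R^6,\qquad K=\Big\lfloor\frac{\ell}{60\log R}\Big\rfloor,\qquad p=\Big\lfloor\frac{M+9}{18}\Big\rfloor,\qquad q=3p-2.$$
By (2.4) and (2.5), $K$ and $p$ are positive and
$$K\ge\frac{\ell}{120\log R},\quad\frac M{27}\le p\le\frac M9,\quad\varepsilon\le Z^{-q-1/2},\quad Kq=o(R),\quad64q\le R^{1/2}.\tag{3.3}$$

For $1\le j,h\le K$, define
$$I_j=\{k:Z^{-j}\le\theta_k<2Z^{-j}\},\qquad J_h=\{n:Z^{h+1}\le n<2Z^{h+1}\}.$$
Since $Z^K\le N^{1/10}$, all these columns satisfy $n\le2N^{1/5}\le N^{1/4}$. Let $A$ be the matrix of Lemma 3.1.

*Step 1: comparison with Stieltjes' amplitude.* Let $A^0_{kn}=\sum_{m<q}t_m(\theta_k,n)$, which has rank at most $q$, and let $X=A-A^0$.

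Consider a block $I_j\times J_h$ with $h\ge j$. It has $z\ge Z$ throughout, and $|I_j||J_h|\ge NZ/4$ by (2.1). By Lemma 3.1, (2.7), (2.8) and (3.3), inequality (3.2) holds off the support of $S$ with
$$\delta=6q^qZ^{-q-1/2}.$$
The rows of $\operatorname{Re}X$, $\operatorname{Im}X$ and $L$ span a space of dimension at most $2(\lceil4a\rceil r+q)+R\le2R$. Apply Lemma 3.3 with $d=2R$, $\sigma=RN$ and $\gamma=R^{-2}$. It shows that
$$|X_{kn}|\le51\,q^qR^{3/2}Z^{-q-1/2}\tag{3.4}$$
except on a fraction of the block that is at most
$$R^{-2}+\frac{1200R^4N}{NZ/4}=4801R^{-2}.$$

*Step 2: choice of rows and columns.* Divide each of the intervals defining $I_j$ and $J_h$ into $2q$ equal parts. For large $N$, each part contains at least a fraction $1/(3q)$ of the corresponding indices. Choose one index from every second part, uniformly and independently.

The probability that (3.4) fails at some chosen entry of some block with $h\ge j$ is at most
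$$K^2(3q)^2\cdot4801R^{-2}=o(1).$$
Fix a choice for which it never fails. The chosen indices are separated as Lemma 3.4 requires. We obtain weights $\mu^{(j)}$ on $I_j$ by taking $Y=Z^j$, and weights $\nu^{(h)}$ on $J_h$ by taking $Y=Z^{h+1}$.

*Step 3: the triangular matrix.* Define a square matrix $H$ of order $T=Kp$ by
$$H_{(j,m),(h,m')}=\frac{Z^{m+1/2}}{g_m}\sum_{k,n}\mu^{(j)}_{mk}\,A_{kn}\,\nu^{(h)}_{m'n},\qquad p-1\le m,m'\le2p-2.\tag{3.5}$$
These values of $m$ and $m'$ are less than $q$. Since $H$ is obtained by multiplying $A$ on the left and on the right, $\operatorname{rank}H\le\operatorname{rank}A$. The moduli of the coefficients of the $A_{kn}$ in (3.5) sum to at most
$$4^q(32q)^{2q}Z^{2p-3/2}=(64q)^{2q}Z^{2p-3/2}.\tag{3.6}$$

On $I_j\times J_h$ we have
$$A^0_{kn}=\sum_{m<q}g_m\,Z^{-(h-j+1)(m+1/2)}\,\big(x(\theta_k)/Z^j\big)^{m+1/2}\,\psi_m(n;Z^{h+1}).$$
The contribution of $A^0$ to (3.5) is therefore $\delta_{mm'}Z^{-(h-j)(m+1/2)}$. For $h=j$ this gives the identity matrix. For $h>j$ it is at most $R^{3-6p}\le R^{-3(p+1)/2}$.

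For $h\ge j$, by (3.3), (3.4) and (3.6), the contribution of $X$ has modulus at most
$$(64q)^{3q}R^{3/2}Z^{-p}\le R^{3q/2+3/2-6p}=R^{-3(p+1)/2}.$$

For $h<j$ we use only $|A_{kn}|\le2\kappa$. By (3.3) and (3.6), these entries of $H$ have modulus at most $2\kappa R^{q+12p}=2\kappa R^{15p-2}$.

Let $U$ agree with $H$ on the blocks $h<j$, have identity blocks for $h=j$, and vanish for $h>j$. Since $T\le R/2$,
$$\det U=1,\qquad\|U\|\le\kappa R^{15p},\qquad\|H-U\|\le R^{-p}.$$

*Step 4: the determinant.* Let $r'=\operatorname{rank}H$. At most $r'$ singular values of $U$ exceed $R^{-p}$, and so
$$1\le(\kappa R^{15p})^{r'}R^{-p(T-r')}.$$
Take logarithms and use $16p\log R\le2b$ together with (3.3). This gives
$$r'\ge\frac{Kp^2\log R}{\log\kappa+16p\log R}\ge\frac{\ell M^2}{120\cdot27^2\cdot2\log(\kappa/\varepsilon)}\ge\frac{\Delta}{175000}.$$
By Lemma 3.1, $r'\le\lceil4a\rceil r$. $\square$

**Remark.** Up to diagonal factors, the inverse DLT is multiplication by $\mathbf P^T$. Theorems 2.1 and 3.5 therefore also determine the number of terms needed to apply $\mathbf P^T$ by the transpose of an FFT sum.

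## 4. The cost of the discrete Legendre transform

### 4.1 Transforms of full length

Define the *full-length cost* of an FFT sum to be $rN\log N+RN$. This charges each term as one FFT of length comparable to $N$, as in Hale and Townsend's operation count.

The terms in Theorem 2.1 can be applied at this price. At Chebyshev nodes they are cosine and sine transforms. At Legendre nodes they are nonuniform FFTs, which cost $O(N\log N)$ at accuracy $N^{-O(1)}$ (Dutt & Rokhlin, 1993).

**Corollary 4.1.** *Fix $a\ge1$, assume (2.1), and let $N$ be large and $N^{-a}\le\varepsilon\le(\log N)^{-20}$. Among FFT sums of accuracy $\varepsilon$ with $\kappa\le1/\varepsilon$ and any $R$, the least full-length cost is*
$$\Theta\Big(\frac{N(\log N)^2\log(1/\varepsilon)}{(\log\log N)^2}\Big).$$
*This order is attained with $\kappa=1$. For $\varepsilon=(\log N)^{-C}$ with fixed $C\ge20$, it is $\Theta(N(\log N)^2/\log\log N)$.*

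*Proof.* Put $R_1=\lceil\ell^{3/2}b\rceil$ and $R_2=\lceil\ell^2b\rceil$. Since $b\ge20\log\ell$,
$$9\log R_2\le18\log\ell+9\log(2b)\le b$$
for large $N$. Hence both $R_1$ and $R_2$ satisfy the second condition in (2.4). Both have logarithms of order $\log\ell$.

Theorem 2.1 with parameters $(\varepsilon,1,R_1)$ gives the upper bound. For the lower bound, a sum with $R>R_2$ already costs more than $N\ell^2b$. Any other sum has parameters $(\varepsilon,1/\varepsilon,R_2)$. Theorem 3.5, with $2a$ in place of $a$, then gives $r=\Omega(\ell b/(\log\ell)^2)$. $\square$

In particular, for no $\eta>0$ can sums with $\kappa\le1/\varepsilon$ achieve a full-length cost of $N(\log N)^{2-\eta}(\log(1/\varepsilon))^{O(1)}$ uniformly in $N$ and $\varepsilon$.

The lower bound also shows that the cancellation in the early asymptotic algorithms cannot be removed by changing their scalings.

**Corollary 4.2.** *There is an absolute constant $c>0$ with the following property. Assume (2.1), and let $N$ be large, $\varepsilon\le(\log N)^{-20}$, $\kappa\ge1$ and $R\le(\log N)^2$. Every FFT sum with these parameters and $r\ge1$ terms satisfies $\kappa\ge\varepsilon N^{c/r}$.*

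*Proof.* We take $c\le1$, so there is nothing to prove if $\kappa/\varepsilon>N$. Otherwise apply Theorem 3.5 with $a=1$ and with $R$ increased to $R_2$, and use $M\ge9$. $\square$

**Remark.** In the Legendre case, the number of FFTs conjectured by Bremer & Yang (2020) is the least possible in the first row of Table 1. It cannot be achieved in the third row. We make no claim about their conjecture at a fixed tolerance.

### 4.2 Shorter transforms

Theorem 3.5 counts all transforms, however few rows and columns they involve. Corollary 4.1 also charges each one in full, and this assumption cannot be dropped. The following construction uses the chirp factorization of Bluestein (1970). Related partitions appear in the partial Fourier transform of Ying & Fomel (2009) and the Hankel transform of Beckman & O'Neil (2024).

**Proposition 4.3.** *Assume (2.1), and let $N\ge3$ and $0<\varepsilon\le\frac12$. There is an FFT sum of accuracy $\varepsilon$ with $\kappa\le5$ that can be applied in $O(N\log N\,(\log(2/\varepsilon))^2)$ operations.*

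*Proof.* We treat the rows $k\le(N-1)/2$, on which $z\ge4kn/N$. The other rows are treated in the same way, with $N-1-k$ in place of $k$.

Let $q=\lceil\log_2(8/\varepsilon)\rceil$ and $w=\sqrt{qN}$. Intersect the index range with $[w,\infty)^2$, with the rectangles
$$[2^jw,2^{j+1}w)\times[2^{-j}w,w),\qquad j\ge1,$$
and with their transposes. The nonempty rectangles so obtained are disjoint, and their side lengths sum to $O(N)$.

All uncovered entries satisfy $kn<2qN$. They form $S$, which the three-term recurrence applies in $O(qN\log N)$ operations.

On the rectangles $z\ge4q$. By (2.7) and (2.8), the first $q$ terms of Stieltjes' expansion have error at most $\varepsilon/2$ there, and $\sum_{m<q}|t_m|\le1$. Put $\varphi_k=(k+\frac12)\pi/N$, so that $|n(\theta_k-\varphi_k)|\le\pi/2$. Replacing $e^{in(\theta_k-\varphi_k)}$ by $O(q)$ terms of its Taylor series adds an error of at most $\varepsilon/2$. The left side of (2.3) is then at most $e^{\pi/2}<5$.

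Each rectangle now carries $O(q^2)$ diagonally scaled copies of a contiguous submatrix of $(e^{in\varphi_k})$. Since $2kn=k^2+n^2-(k-n)^2$, such a submatrix is a diagonally scaled Toeplitz matrix. If its side lengths sum to $m$, it can be applied by FFTs in $O(m\log m)$ operations. Summing over the rectangles proves the claim. $\square$

## Conclusion

In the range (2.4), the least number of terms in an FFT sum for the Legendre matrix has order (1.2), and Hale and Townsend's staircase attains it once its steps are suitably chosen. Their complexity $N(\log N)^2/\log\log N$ is optimal for sums of full-length transforms with $\kappa\le1/\varepsilon$ at accuracy $(\log N)^{-C}$, for fixed $C\ge20$. A stable FFT sum can do asymptotically better only by making its individual transforms cheaper, as in Proposition 4.3.

The results are asymptotic, and the constants have not been optimized. We have not determined what happens when the locality condition on the $B_s$ is removed, or at a fixed tolerance when no correction is allowed.
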